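# Adversarial Principal Component Analysis with Many Outliers: All Attainable Principal Angles

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary adds several outliers of given magnitudes to data that lie in a subspace. Which errors can it force on PCA? Pimentel-Alarcón, Biswas and Solís-Lemus found the worst case of the largest principal angle under one outlier. We determine the entire set of attainable vectors of principal angles, for any number of outliers and every budget below the breakdown threshold. This set is described by multiplicative Horn inequalities between the energies of the inliers, the energies of the outliers and the sines of the doubled angles. For arbitrary noisy data we also characterize the subspaces that PCA can be forced to return, and construct outliers that force each of them.**

## I. Introduction

Principal Component Analysis (PCA) is often run on data that its user does not fully control, so it matters how far planted points can move its output. The case of one point was solved in [1]. Suppose the inliers span an $r$-dimensional subspace and have smallest nonzero singular value $\lambda_r>1$. Then a unit outlier can tilt the subspace by $\frac12\arcsin(1/\lambda_r^2)$ and no more, and the worst outlier acts in a single plane through the weakest direction of the data.

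Several outliers can tilt several directions. The error is then a vector of $r$ principal angles, whose entries compete for the same budget. Every rotation-invariant distance between subspaces is a function of this vector, so a complete answer should say which vectors can occur.

A natural guess is that the adversary may as well run the attack of [1] in orthogonal planes, one for each singular direction of the data. This guess is wrong. Some attainable vectors require tilting *mixtures* of strong and weak directions, and reaching them without mixing can take an arbitrarily large multiple of the budget.

We find the attainable set exactly. It is governed by the inequalities that solve Horn's problem on the eigenvalues of a sum of Hermitian matrices. The theorem of [1] corresponds to one inequality on that list.

### Organization of the paper

Section II contains the model and the two theorems, and Section III compares them with earlier work. Section IV works out special cases. All proofs of the theorems are in Section V.

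## II. Model and Main Results

Let the columns of $\mathbf X$ span an $r$-dimensional subspace $X\subset\mathbb R^d$, $r<d$, and let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero singular values of $\mathbf X$. The adversary appends $\mathbf Y=[\mathbf y_1\cdots\mathbf y_m]$, and PCA returns the span $Z$ of the top $r$ left singular vectors of $[\mathbf X\ \mathbf Y]$. We list the principal angles between $X$ and $Z$ in *decreasing* order, $\varphi_1\ge\dots\ge\varphi_r$. We write $s_k$ for the $k$th largest singular value, $P_T$ for the orthogonal projector onto $T$, and $[r]=\{1,\dots,r\}$.

A budget consists of numbers $\rho_1\ge\dots\ge\rho_m\ge0$ and $\eta_1\ge\dots\ge\eta_m\ge0$, with $\rho_k=\eta_k=0$ for $k>m$. We call $\mathbf Y$ *admissible* if
$$\|\mathbf y_k\|\le\rho_k\quad\text{and}\quad s_k(\mathbf Y)\le\eta_k\qquad(k=1,\dots,m).$$
To limit **magnitudes only**, as in [1], take $\eta_k^2=\sum_l\rho_l^2$ for all $k\le m$. To limit **singular values only**, take $\rho_k=\eta_1$ for all $k\le m$. We assume
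$$\eta_1<\lambda_r.\tag{1}$$

This is the breakdown threshold. Indeed, we may always arrange $\eta_1^2\le\sum_l\rho_l^2$ without changing the admissible set. If then $\eta_1>\lambda_r$, collinear outliers orthogonal to $X$ give $\varphi_1=\pi/2$. If $\eta_1=\lambda_r$, they make $Z$ non-unique.

A *flag* $F$ in $\mathbb R^r$ or $\mathbb C^r$ is a chain of subspaces $F_0\subset\dots\subset F_r$ with $\dim F_i=i$. The *position* of a subspace $L$ is
$$\operatorname{pos}(L,F)=\{i\in[r]: L\cap F_i\ne L\cap F_{i-1}\},$$
a set of size $\dim L$. For $I=\{i_1<\dots<i_p\}$ and $I'=\{i'_1<\dots<i'_p\}$, write $I'\le I$ if $i'_l\le i_l$ for all $l$. Equivalently, $|I'\cap[i]|\ge|I\cap[i]|$ for all $i$.

**Definition 1** (Horn triples). *Nonempty sets $I,J,K\subset[r]$ of equal size $p$ form a Horn triple if, for all flags $F,G,H$ in $\mathbb C^r$, some $p$-dimensional subspace $L$ satisfies $\operatorname{pos}(L,F)\le I$, $\operatorname{pos}(L,G)\le J$ and $\operatorname{pos}(L,H)\le K$.*

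For example, counting dimensions shows that $(\{i\},\{j\},\{k\})$ is a Horn triple exactly when $i+j+k\ge2r+1$. The full list is given by a recursion, which our proofs do not need. Put
$$e(I,J,K)=\sum_{l=1}^p(i_l+j_l+k_l-3l)-2p(r-p),\qquad I_{I'}=\{i_l:l\in I'\}.$$
Then $(I,J,K)$ is a Horn triple if and only if $e(I,J,K)\ge0$ and $e(I_{I'},J_{J'},K_{K'})\ge0$ for every Horn triple $(I',J',K')$ of proper subsets of $[p]$. This is Belkale's theorem; see [2, Corollary 2.17 and Theorem 5.3.4].

**Theorem 1.** *Assume (1). Numbers $\varphi_1\ge\dots\ge\varphi_r\ge0$ are the principal angles between $X$ and $Z$ for some admissible $\mathbf Y$ if and only if $\varphi_1<\pi/4$, $\varphi_j=0$ for $j>d-r$, and there are $\varepsilon_1\ge\dots\ge\varepsilon_r\ge0$ such that*
$$\varepsilon_k\le\eta_k^2,\qquad\sum_{l=k}^r\varepsilon_l\le\sum_{l=k}^m\rho_l^2\qquad(k=1,\dots,r),\tag{2}$$
*and, for every Horn triple $(I,J,K)$,*
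$$\prod_{i\in I}\lambda_i^2\ \prod_{j\in J}\sin2\varphi_j\ \le\ \prod_{k\in K}\varepsilon_{r+1-k}.\tag{3}$$

One can read $\varepsilon_k$ as the energy that the adversary spends in its $k$th direction. Condition (2) says how the outliers can pool their energy, and (3) says what that energy can buy. When only singular values are limited, one simply takes $\varepsilon_k=\eta_k^2$.

The second theorem locates the outliers and allows arbitrary noise in the inliers.

**Theorem 2.** *Let $\mathbf X$ be any matrix with $d$ rows and singular values $\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $X$ be the span of its top $r$ left singular vectors, and assume $\eta_1^2<\lambda_r^2-\lambda_{r+1}^2$. For an $r$-dimensional subspace $T$, take a singular value decomposition*
$$2P_{T^\perp}\mathbf X\mathbf X^\top P_T=\sum_{k=1}^qb_k\mathbf u_k\mathbf v_k^\top,\qquad b_1\ge\dots\ge b_q>0,$$
*and put $b_k=0$ for $k>q$. Some admissible $\mathbf Y$ gives $Z=T$ if and only if all principal angles between $X$ and $T$ are below $\pi/4$ and (2) holds with $\varepsilon_k=b_k$. In that case one can take*
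$$\mathbf Y=\Big[\sqrt{b_1/2}\,(\mathbf v_1-\mathbf u_1)\ \cdots\ \sqrt{b_q/2}\,(\mathbf v_q-\mathbf u_q)\ \ \mathbf 0\Big]\,O\tag{4}$$
*for a suitable $m\times m$ orthogonal matrix $O$.*

**Remark 1.** For each $q$, the vectors of Theorem 1 with exactly $q$ nonzero angles form a convex set in the coordinates $(\log\sin2\varphi_j)_{j\le q}$. Indeed, weighted geometric means of two solutions $(\sin2\varphi,\varepsilon)$ satisfy (3), and they satisfy (2) by the AM–GM inequality.

**Remark 2.** Theorem 1 concerns inliers that lie exactly in $X$, as in [1], and does not describe the angles past breakdown. Its proof obtains the target subspace by a compactness argument. Given that subspace, the outliers are (4).

## III. Related Work

The closest work on **attacks on PCA** is [1] and its sequel by Li, Lai and Cui [3]. The latter treats data of any rank and finds the optimal rank-one and unrestricted modifications of the data matrix under a Frobenius-norm budget. Both papers maximize only the largest angle. Lu, Kamath and Yu [4] ask which target models are reachable by poisoning in supervised learning. Theorem 2 answers this kind of question for PCA.

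In **perturbation theory**, the Davis–Kahan theorem [5] bounds norms of the vector $(\sin2\varphi_j)$ using a single spectral gap. Seelmann's version for semidefinite perturbations [6] already gives the sharp bound $\sin2\varphi_1\le\|\mathbf Y\|^2/(\lambda_r^2-\lambda_{r+1}^2)$, so we claim no novelty for the largest angle alone. Theorem 1 uses the whole spectrum, and its conditions are sufficient as well as necessary. For Theorem 2 we borrow the reflection argument of [5, 6]. The resulting estimate $b_k\le s_k(\mathbf Y)^2$ is a form of the Bhatia–Kittaneh inequality [7].

**Horn's problem** was solved by Klyachko [8] and Knutson and Tao [9], and Fulton [10] treated the version with a matrix inequality. The same inequalities describe the singular values of products of independently rotated complex [11] or real [12] matrices. Our problem leads instead to the product $\sin\Phi\,A\cos\Phi$, whose outer factors are tied together, and those theorems do not cover it. Proposition 1 below solves this problem.

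Several ideas in its proof come from that literature. Testing on a subspace in a prescribed position is classical, and a determinant version appears in [13]. Deriving existence from generic flags is Klyachko's strategy [8]. Kapovich, Leeb and Millson [14] use a different fixed point argument for this purpose, and our regularized equation is in the spirit of Uhlenbeck and Yau [15].

## IV. Examples

In this section only magnitudes are limited, and $\sum_l\rho_l^2<\lambda_r^2$.

**One angle at a time.** For $j\le\min(r,d-r,m)$, the largest attainable value $\varphi_j^\star$ of $\varphi_j$ is given by
$$\sin2\varphi_j^\star=\min_{1\le k\le j}\ \frac{\rho_k^2+\dots+\rho_m^2}{\lambda_{r-j+k}^2+\dots+\lambda_r^2}.\tag{5}$$
Indeed, the singleton triples in (3) give $\lambda_{r-j+l}^2\sin2\varphi_j\le\varepsilon_l$ for $l\le j$. Summing over $l=k,\dots,j$ and using (2) gives the upper bound. Conversely, tilt the $j$ weakest singular directions by $\varphi_j^\star$ toward orthonormal directions in $X^\perp$. Then $b_l=\lambda_{r-j+l}^2\sin2\varphi_j^\star$ for $l\le j$ and the other $b_l$ vanish, so Theorem 2 applies.

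For $m=j=\rho_1=1$ we get $\sin2\varphi_1^\star=1/\lambda_r^2$. The outlier (4) makes the angle $\varphi_1^\star+\pi/4=\frac12\arccos(-1/\lambda_r^2)$ with the weakest direction. This recovers the theorem of [1].

**Mixing directions is necessary.** Let $r=m=2$ and $d\ge4$, and write $\sigma_j=\sin2\varphi_j$. Then (3) reduces to
$$\lambda_2^2\sigma_1\le\varepsilon_1,\quad\lambda_1^2\sigma_2\le\varepsilon_1,\quad\lambda_2^2\sigma_2\le\varepsilon_2,\quad\lambda_1^2\lambda_2^2\sigma_1\sigma_2\le\varepsilon_1\varepsilon_2.$$
For $t\ge2$, take
$$(\lambda_1,\lambda_2)=(t,1),\qquad(\rho_1^2,\rho_2^2)=\Big(\frac12,\frac1{2t^2}\Big),\qquad(\sigma_1,\sigma_2)=\Big(\frac1{2t},\frac1{2t^3}\Big).$$
All conditions hold with $\varepsilon_k=\rho_k^2$, so these angles are attainable.

If instead the two singular directions are tilted by these angles in orthogonal planes, then $(b_1,b_2)$ is $(\frac1{2t},\frac1{2t})$ or $(\frac t2,\frac1{2t^3})$, depending on the pairing. In the first case $b_2=t\rho_2^2$. In the second, $b_1+b_2>\frac t2(\rho_1^2+\rho_2^2)$. Either way (2) fails by a factor of at least $t/2$.

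## V. Proof

We first prove Theorem 2. It reduces Theorem 1 to a statement about $r\times r$ matrices, and both directions of that statement follow from one determinant inequality.

We use the standard principal vectors. If $T$ makes angles $\varphi_j$ with $X$, there are an orthonormal basis $\mathbf x_1,\dots,\mathbf x_r$ of $X$ and orthonormal vectors $\mathbf x_j'\in X^\perp$, one for each nonzero angle, such that the vectors
$$\mathbf z_j=\cos\varphi_j\,\mathbf x_j+\sin\varphi_j\,\mathbf x_j'\tag{6}$$
form an orthonormal basis of $T$. Here $\mathbf x_j'=\mathbf 0$ if $\varphi_j=0$. In particular, at most $d-r$ angles are nonzero. Conversely, any such choice of vectors defines a subspace with these angles. The vectors $\mathbf n_j=\sin\varphi_j\,\mathbf x_j-\cos\varphi_j\,\mathbf x_j'$ with $\varphi_j>0$ are orthonormal and lie in $T^\perp$.

### A. Proof of Theorem 2

Write $M_0=\mathbf X\mathbf X^\top$, $E=\mathbf Y\mathbf Y^\top$ and $M=M_0+E$.

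*Necessity.* Let $\mathbf Y$ be admissible. The $r$th eigenvalue of $M$ is at least $\lambda_r^2$, and the next is at most $\lambda_{r+1}^2+\eta_1^2<\lambda_r^2$. Thus $Z$ is well defined. Take $T=Z$. If $\varphi_1>0$, then $\mathbf z_1^\top M\mathbf n_1=0$ gives
$$\mathbf x_1^\top M\mathbf x_1-\mathbf x_1'^\top M\mathbf x_1'=\cos2\varphi_1\,\big(\mathbf z_1^\top M\mathbf z_1-\mathbf n_1^\top M\mathbf n_1\big).$$
Both differences are at least $\lambda_r^2-\lambda_{r+1}^2-\eta_1^2>0$. Hence $\varphi_1<\pi/4$.

The reflection $R=P_Z-P_{Z^\perp}$ commutes with $M$, so
$$2(P_{Z^\perp}M_0P_Z+P_ZM_0P_{Z^\perp})=M_0-RM_0R=RER-E\preceq RER.$$
The positive eigenvalues of the left side are $b_1,\dots,b_q$. Therefore $b_k\le s_k(\mathbf Y)^2\le\eta_k^2$. Setting columns $k,\dots,m$ of $\mathbf Y$ to zero leaves rank at most $k-1$, so the Eckart–Young theorem gives $\sum_{l\ge k}s_l(\mathbf Y)^2\le\sum_{l\ge k}\rho_l^2$. This proves (2).

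*Sufficiency.* By (2), $q\le m$. Let $\mathbf Y_0$ be the $d\times m$ matrix in brackets in (4). Since $\mathbf v_k\in T$ and $\mathbf u_k\in T^\perp$,
$$\mathbf Y_0^\top\mathbf Y_0=\operatorname{diag}(b_1,\dots,b_m),\qquad P_{T^\perp}\mathbf Y_0\mathbf Y_0^\top P_T=-P_{T^\perp}M_0P_T.\tag{7}$$

Choose $c\ge0$ so that the numbers $t_k=\min(\rho_k^2,c)$ have the same sum as the $b_k$, and let $h$ be the number of indices with $\rho_k^2>c$. For $k\ge h$, (2) gives $\sum_{l>k}b_l\le\sum_{l>k}t_l$, and hence $\sum_{l\le k}b_l\ge\sum_{l\le k}t_l$. The last inequality also holds for $1\le k<h$, because the mean of $b_1,\dots,b_k$ is at least the mean of $b_1,\dots,b_h$, which is at least $c$.

Thus $(b_k)$ majorizes $(t_k)$. By the Schur–Horn theorem [16], there is a real orthogonal $O$ such that $O^\top\operatorname{diag}(b_k)O$ has diagonal $(t_k)$. Then $\mathbf Y=\mathbf Y_0O$ is admissible.

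By (7), $T$ is invariant under $M$, so $P_T$ commutes with the spectral projector $P_Z$. If $T\ne Z$, there is therefore a unit vector $\mathbf v\in T\cap Z^\perp$. The angle hypothesis on $T$ gives $\|P_X\mathbf v\|>1/\sqrt2$. The necessity part gives $\|P_X\mathbf v\|\le\|P_XP_{Z^\perp}\|<1/\sqrt2$, since this norm is the sine of the largest angle between $X$ and $Z$. Hence $T=Z$. □

**Remark 3.** When only magnitudes are limited, both theorems remain true if we require $\|\mathbf y_k\|=\rho_k$ exactly. Replace the first column of $\mathbf Y_0$ by $\sqrt{b_1/2}\,(\gamma\mathbf v_1-\gamma^{-1}\mathbf u_1)$, with $\gamma$ chosen so that the total energy is $\sum_l\rho_l^2$. If $q=0$, use a vector in $T$ of that energy. The columns stay orthogonal, the second identity in (7) persists, and the squared column norms now majorize $(\rho_k^2)$.

### B. Reduction of Theorem 1

**Proposition 1.** *Let $\lambda_1\ge\dots\ge\lambda_r>0$, $\pi/4\ge\varphi_1\ge\dots\ge\varphi_r\ge0$ and $\varepsilon_1\ge\dots\ge\varepsilon_r\ge0$. There are real symmetric $r\times r$ matrices $A$ and $\Phi$, with eigenvalues $\lambda_i^2$ and $\varphi_j$ respectively, such that*
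$$s_k(2\sin\Phi\,A\cos\Phi)\le\varepsilon_k\qquad(k=1,\dots,r),$$
*if and only if (3) holds for every Horn triple.*

To deduce Theorem 1, let $T$ be as in (6). Put $A_{ij}=\mathbf x_i^\top M_0\mathbf x_j$ and $\Phi=\operatorname{diag}(\varphi_j)$. The inliers lie in $X$, so $M_0=\sum_{i,j}A_{ij}\mathbf x_i\mathbf x_j^\top$. Also $P_T\mathbf x_j=\cos\varphi_j\,\mathbf z_j$ and $P_{T^\perp}\mathbf x_i=\sin\varphi_i\,\mathbf n_i$. Consequently
$$b_k=s_k(2\sin\Phi\,A\cos\Phi).\tag{8}$$
If $T$ is attainable, Theorem 2 and Proposition 1 give the conditions of Theorem 1 with $\varepsilon_k=b_k$.

Conversely, suppose those conditions hold. Take $A$ and $\Phi$ from Proposition 1, and conjugate both by an orthogonal matrix so that $\Phi=\operatorname{diag}(\varphi_j)$. Choose an orthonormal basis of $X$ in which $M_0$ has matrix $A$, and define $T$ by (6). This is possible because at most $d-r$ angles are nonzero. By (8), $b_k\le\varepsilon_k$, so the $b_k$ satisfy (2) and Theorem 2 applies.

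It remains to prove Proposition 1.

### C. A determinant inequality

For a positive definite $U$ and a subspace $L\subset\mathbb C^r$, write $\det(U|L)=\det(V^*UV)$, where the columns of $V$ are an orthonormal basis of $L$. Put $\det(U|0)=1$. Real subspaces and flags are identified with their complexifications.

Assume for now that $\varphi_r>0$ and $\varepsilon_r>0$. Put $\tau_k=\varepsilon_{r+1-k}$ and
$$w(I,J,K)=\prod_{i\in I}\lambda_i^2\prod_{j\in J}\sin2\varphi_j\prod_{k\in K}\tau_k^{-1},$$
so that (3) reads $w(I,J,K)\le1$. The three sequences in this product are nonincreasing. Hence
$$I'\le I,\ J'\le J,\ K'\le K\quad\Longrightarrow\quad w(I',J',K')\ge w(I,J,K).\tag{9}$$
For a triple of real flags $\mathcal F=(F,G,H)$, let $w_{\mathcal F}(L)$ be the value of $w$ at the three positions of $L$. Associate with $\mathcal F$ the matrices
$$A=\sum_i\lambda_i^2(P_{F_i}-P_{F_{i-1}}),\qquad\Phi=\sum_j\varphi_j(P_{G_j}-P_{G_{j-1}}),\qquad S=\sin\Phi,\qquad C=\cos\Phi,$$
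$$D=\sum_k\tau_k(P_{C^{-1}H_k}-P_{C^{-1}H_{k-1}}),\qquad U=4AS^2A,\qquad W=C^{-1}D^2C^{-1}.$$
They are all positive definite and depend continuously on $\mathcal F$. With $B=2SAC$ we have
$$CUC=B^\top B,\qquad CWC=D^2.\tag{10}$$

**Lemma 1.** *For every subspace $L\subset\mathbb C^r$,*
$$\det(U|L)\ge w_{\mathcal F}(L)^2\det(W|L),$$
*with equality for $L=\mathbb C^r$.*

*Proof.* The cases $L=0$ and $L=\mathbb C^r$ are direct computations. Let $L$ have dimension $p$, positions $I,J,K$ and orthonormal basis matrix $V$.

On the $l$-dimensional space $L\cap F_{i_l}$, the Rayleigh quotient of $A$ is at least $\lambda_{i_l}^2$. The min–max principle gives $\det(A|L)\ge\prod_I\lambda_i^2$. Apply the Cauchy–Binet formula and the Cauchy–Schwarz inequality to $V^*AV=(S^{-1}V)^*(SAV)$. This yields
$$\prod_{i\in I}\lambda_i^4\le4^{-p}\det(S^{-2}|L)\det(U|L).\tag{11}$$

The subspace $C^{-1}L$ has position $K$ in the flag $C^{-1}H$, and the $\tau_k$ are nondecreasing. So min–max also gives
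$$\det(W|L)=\det(D^2|C^{-1}L)\det(C^{-2}|L)\le\det(C^{-2}|L)\prod_{k\in K}\tau_k^2.\tag{12}$$

Next choose an orthonormal basis $\mathbf g_1,\dots,\mathbf g_p$ of $L$ with $\mathbf g_l\in G_{j_l}$. Fix $l$ and put $a=\sin^2\varphi_{j_l}$. The eigenvalues of $S^2$ on its invariant subspace $G_{j_l}$ lie in $[a,1/2]$. On that interval
$$\frac ax+\frac{1-a}{1-x}\le2,$$
because the left side is convex in $x$ and equals $2$ at both endpoints. Thus
$$a\,\mathbf g_l^*S^{-2}\mathbf g_l+(1-a)\,\mathbf g_l^*C^{-2}\mathbf g_l\le2,$$
and AM–GM gives
$$(\mathbf g_l^*S^{-2}\mathbf g_l)(\mathbf g_l^*C^{-2}\mathbf g_l)\le\frac1{a(1-a)}=\frac4{\sin^22\varphi_{j_l}}.$$
By Hadamard's inequality,
$$\det(S^{-2}|L)\det(C^{-2}|L)\le4^p\prod_{j\in J}(\sin2\varphi_j)^{-2}.\tag{13}$$
Multiplying (11), (12) and (13) proves the lemma. □

### D. Necessity in Proposition 1

Let $A$ and $\Phi$ be given, and put $B=2\sin\Phi\,A\cos\Phi$. It suffices to prove (3) with $\varepsilon_k=s_k(B)$. By continuity we may assume $\varphi_r>0$, so that $B$ is invertible.

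Let $F$ and $G$ be flags of eigenvectors of $A$ and $\Phi$, in decreasing order of eigenvalues. Let $H$ be the image under $C$ of a flag of eigenvectors of $B^\top B$, in increasing order. Then $D^2=B^\top B$, so $U=W$ by (10). Lemma 1 gives $w_{\mathcal F}(L)\le1$ for every $L\subset\mathbb C^r$.

Given a Horn triple, take $L$ from Definition 1. By (9), $w(I,J,K)\le w_{\mathcal F}(L)\le1$.

### E. Sufficiency in Proposition 1

Assume (3). Adding $\delta>0$ to every $\varepsilon_k$ makes all these inequalities strict. They then survive replacing the zero angles by a sufficiently small positive number, at most $\delta$. Solutions of the perturbed problems are bounded, and any limit point as $\delta\to0$ solves the original one. So we may assume $\varphi_r>0$ and $\varepsilon_r>0$.

By (10), it is enough to find a triple of real flags with $U\preceq W$. Equivalently, we need
$$\Psi(\mathcal F):=W^{-1}-U^{-1}\preceq0.$$

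*Step 1: generic flags.* Suppose $(I,J,K)$ is not a Horn triple. Consider the triples of complex flags that admit a subspace $L$ as in Definition 1. They form a proper subset of the irreducible variety of all flag triples. This subset is Zariski closed, because the conditions on $L$ and the flags are closed and the Grassmannian is projective.

There are finitely many $(I,J,K)$, and real flag triples are Zariski dense. Hence some real triple $\mathcal F^0=(F^0,G^0,H^0)$ avoids all these subsets. The positions of any nonzero subspace in $\mathcal F^0$ then form a Horn triple, so (3) gives
$$w_{\mathcal F^0}(L)\le1\qquad\text{for every }L.\tag{14}$$

*Step 2: a fixed point.* The map $\Psi$ is continuous on the compact space of real flag triples. So for each integer $n\ge1$, the map
$$Q\longmapsto n\,\Psi(e^{-Q}\mathcal F^0)$$
is a bounded continuous map of the space of real symmetric matrices into itself. By Brouwer's theorem, applied to a large ball, it has a fixed point $Q_n$.

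Put $\mathcal F_n=e^{-Q_n}\mathcal F^0$ and $\Psi_n=\Psi(\mathcal F_n)=Q_n/n$. Let $\kappa_n$ be the largest eigenvalue of $\Psi_n$, and define
$$\Gamma_n=e^{-n\kappa_n}e^{Q_n}=\exp\big(n(\Psi_n-\kappa_n\mathbf I)\big).$$
This matrix is symmetric, has norm $1$, and maps $\mathcal F_n$ to $\mathcal F^0$. Moreover,
$$\|(\kappa_n\mathbf I-\Psi_n)\Gamma_n\|\le\sup_{t\ge0}te^{-nt}\le1/n.$$

Pass to a subsequence along which $\mathcal F_n\to\mathcal F=(F,G,H)$ and $\Gamma_n\to\Gamma$. From now on $U$ and $W$ are the matrices of this limit triple, and $\kappa$ is the largest eigenvalue of $\Psi(\mathcal F)$. The matrix $\Gamma$ is symmetric and nonzero, and for all $i$,
$$\Psi(\mathcal F)\Gamma=\kappa\Gamma,\qquad\Gamma F_i\subset F_i^0,\quad\Gamma G_i\subset G_i^0,\quad\Gamma H_i\subset H_i^0.\tag{15}$$

*Step 3: the limit satisfies $\kappa\le0$.* Let $N=\ker\Gamma$ and $L=\operatorname{range}\Gamma=N^\perp\ne0$. Let $I,J,K$ be the complements in $[r]$ of the positions of $N$ in $F,G,H$. Each has size $\dim L$. By (15),
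$$|I\cap[i]|=i-\dim(N\cap F_i)=\dim\Gamma F_i\le\dim(L\cap F_i^0).$$
This says that $\operatorname{pos}(L,F^0)\le I$, and the same argument applies to $J$ and $K$. From (9) and (14),
$$\frac{w_{\mathcal F}(\mathbb R^r)}{w_{\mathcal F}(N)}=w(I,J,K)\le w_{\mathcal F^0}(L)\le1.$$

Jacobi's identity for complementary minors gives $\det(U^{-1}|L)=\det(U|N)/\det U$, and likewise for $W$. Apply Lemma 1 to $N$, and its equality case to the whole space:
$$\frac{\det(U^{-1}|L)}{\det(W^{-1}|L)}=\frac{\det(U|N)}{\det(W|N)}\cdot\frac{\det W}{\det U}\ge\frac{w_{\mathcal F}(N)^2}{w_{\mathcal F}(\mathbb R^r)^2}\ge1.$$

On the other hand, (15) shows that $W^{-1}$ and $U^{-1}+\kappa\mathbf I$ agree on $L$. If $\kappa$ were positive, the ratio on the left would be less than $1$. Therefore $\kappa\le0$, that is, $\Psi(\mathcal F)\preceq0$. This proves Proposition 1, and with it Theorem 1. □

## References

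[1] D. Pimentel-Alarcón, A. Biswas and C. Solís-Lemus, *Adversarial principal component analysis*, IEEE International Symposium on Information Theory, 2017.

[2] N. Berline, M. Vergne and M. Walter, *The Horn inequalities from a geometric point of view*, arXiv:1611.06917.

[3] F. Li, L. Lai and S. Cui, *On the adversarial robustness of subspace learning*, IEEE Transactions on Signal Processing, 2020.

[4] Y. Lu, G. Kamath and Y. Yu, *Exploring the limits of model-targeted indiscriminate data poisoning attacks*, International Conference on Machine Learning, 2023.

[5] C. Davis and W. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM Journal on Numerical Analysis, 1970.

[6] A. Seelmann, *Semidefinite perturbations in the subspace perturbation problem*, arXiv:1708.02463.

[7] R. Bhatia and F. Kittaneh, *On the singular values of a product of operators*, SIAM Journal on Matrix Analysis and Applications, 1990.

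[8] A. Klyachko, *Stable bundles, representation theory and Hermitian operators*, Selecta Mathematica, 1998.

[9] A. Knutson and T. Tao, *The honeycomb model of $GL_n(\mathbb C)$ tensor products I*, Journal of the American Mathematical Society, 1999.

[10] W. Fulton, *Eigenvalues of majorized Hermitian matrices and Littlewood–Richardson coefficients*, Linear Algebra and its Applications, 2000.

[11] A. Klyachko, *Random walks on symmetric spaces and inequalities for matrix spectra*, Linear Algebra and its Applications, 2000.

[12] A. Alekseev, E. Meinrenken and C. Woodward, *Linearization of Poisson actions and singular values of matrix products*, arXiv:math/0012112.

[13] H. Bercovici, B. Collins, K. Dykema and W. S. Li, *Characterization of singular numbers of products of operators in matrix algebras and finite von Neumann algebras*, arXiv:1306.6434.

[14] M. Kapovich, B. Leeb and J. Millson, *Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity*, Journal of Differential Geometry, 2009.

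[15] K. Uhlenbeck and S.-T. Yau, *On the existence of Hermitian–Yang–Mills connections in stable vector bundles*, Communications on Pure and Applied Mathematics, 1986.

[16] A. Horn, *Doubly stochastic matrices and the diagonal of a rotation matrix*, American Journal of Mathematics, 1954.
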